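\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fd}{\partial_t^\beta}
\newcommand{\oH}{\overline H}
\newcommand{\uH}{\underline H}
\newcommand{\osc}{\operatorname{osc}_K}
\newcommand{\Lip}{\mathrm{Lip}_K}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf A nested Hopf-Lax formula for convex Hamilton-Jacobi equations with Caputo time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
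For a convex Hamiltonian $H(p)$ and a bounded Lipschitz datum, we represent the viscosity solution of the Hamilton-Jacobi equation with Caputo time derivative as the uniform limit of nested Hopf-Lax formulas. The error is of first order in the step, uniformly in time, with an optimal constant. An infinite step gives the formula of Camilli, De Maio and Iacomini. We show that their formula does not solve the equation if $H$ is strictly convex and the datum is not constant, and we compute its worst-case error exactly in dimension at least two.
\end{abstract}
\begin{description}
\item[AMS subject classification:] 35R11, 35F21, 49L25, 60G52.
\item[Keywords:] Caputo derivative, Hopf-Lax formula, viscosity solution, inverse stable subordinator, prophet inequality.
\end{description}

\section{Introduction}
Equations with a fractional time derivative describe motions interrupted by long random waiting times (see \cite{mk}). In the linear autonomous case they are solved by subordination: one evaluates the solution of the classical equation at a random time and takes the mean \cite{bm}. The purpose of this paper is to find what replaces this rule for Hamilton-Jacobi equations, and to measure the error made by keeping it.

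Let $H:\R^d\to\R$ be convex, with Legendre transform $L$, let $g$ be bounded and Lipschitz continuous, and set $Q=\R^d\times(0,\infty)$. The viscosity solution of
\begin{equation}\label{HJ}
\partial_tu+H(Du)=0\ \text{ in }Q,\qquad u(\cdot,0)=g,
\end{equation}
is given by the Hopf-Lax formula (see \cite{ev})
\begin{equation}\label{HL}
u(x,t)=\min_{y\in\R^d}\Big\{tL\Big(\frac{x-y}{t}\Big)+g(y)\Big\}.
\end{equation}
For $\beta\in(0,1)$, the corresponding problem with Caputo derivative is
\begin{equation}\label{HJf}
\fd U+H(DU)=0\ \text{ in }Q,\qquad U(\cdot,0)=g,
\end{equation}
where $\fd f(t)=\Gamma(1-\beta)^{-1}\int_0^tf'(\tau)(t-\tau)^{-\beta}d\tau$. Viscosity solutions of \eqref{HJf} were studied in \cite{gn,ty}. Let $D_s$ be a $\beta$-stable subordinator and $E_t$ its inverse. Camilli, De Maio and Iacomini \cite{cdi} introduced the function
\begin{equation}\label{sub}
u_\beta(x,t)=\E\Big[\min_{y\in\R^d}\Big\{E_tL\Big(\frac{x-y}{E_t}\Big)+g(y)\Big\}\Big]=\E[u(x,E_t)].
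\end{equation}
Their main result (Proposition 3.2 of the arXiv version, to which we refer throughout) states, for superlinear $H$, that $u_\beta$ is the maximal almost everywhere (a.e.) subsolution and an a.e.\ solution of \eqref{HJf}. They leave the viscosity property open. A variant of \eqref{sub} is studied in \cite{dd}.

The function $u_\beta$ is indeed an a.e.\ subsolution. We show, however, that \emph{for every strictly convex $H$ and every nonconstant $g$ it is neither maximal, nor an a.e.\ solution, nor a viscosity solution}. The reason is that the minimizer in \eqref{sub} depends on $E_t$, which is unknown when the motion starts. For superlinear $H$, no other random time or random cost in \eqref{sub} gives the solution for all $g$.

We therefore reveal the subordinator on successive intervals of length $h$ and minimize on each of them. This leads to the nested formula
\begin{equation}\label{HLh}
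u^h(x,t)=\E\Big[\min_{y\in\R^d}\Big\{(h\wedge E_t)\,L\Big(\frac{x-y}{h\wedge E_t}\Big)+u^h(y,t-D_h)\Big\}\Big],\qquad t>0,
\end{equation}
with $u^h(\cdot,t)=g$ for $t\le0$. For $h=\infty$ it reduces to \eqref{sub}. We prove that $U=\lim_{h\to0}u^h$ is the unique viscosity solution, the maximal a.e.\ subsolution and an a.e.\ solution of \eqref{HJf}. Superlinearity of $H$ is not required. Our main estimate is
\begin{equation}\label{main}
0\le U(x,t)-u^h(x,t)\le \min\{h,\kappa_\beta t^\beta\}\,\osc H,\qquad 0<h\le\infty.
\end{equation}
Here $K$ is any compact convex set containing $Dg$ a.e., $\osc H=\max_KH-\min_KH$, and
\begin{equation}\label{kappa}
\kappa_\beta=\frac1{\Gamma(1+\beta)}\Big(1-\frac1\pi\int_0^{\pi/2}\frac{(2\cos\theta)^\beta}{\cos\beta\theta}\,d\theta\Big).
\end{equation}
For every $\beta$ and $t$, the coefficient $1$ of $h$ is optimal as $h\to0$ in every dimension, and $\kappa_\beta$ is optimal for $h=\infty$ if $d\ge2$. For $d=1$ we determine the latter constant only within a factor two. As $\beta\to1$ we have $\kappa_\beta\sim(1-\beta)|\log(1-\beta)|$. The bound for $h=\infty$ also holds, in absolute value, for viscosity solutions with a continuous nonconvex $H$.

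The closest earlier result is due to Zhang and Chen \cite{zc}. For a much wider class of time-changed control problems with nonanticipating controls, they prove that the value function is the unique viscosity solution of a Bellman equation whose nonlocal term is a fractional time derivative. Such equations had been derived formally in \cite{kv}. We thus do not claim the control interpretation of $U$ as new, although we prove it directly. Our contribution is formula \eqref{HLh}, the sharp estimate \eqref{main} and the analysis of \eqref{sub}. Schemes for \eqref{HJf} which discretize $t$ are found in \cite{cd,glm}, and splittings of viscous equations into a linear step and a Hamilton-Jacobi step in \cite{bntt,hlz}. The lower bound in \eqref{main} is an information relaxation in the sense of \cite{bss}, while the upper bound is in the spirit of the prophet inequalities of optimal stopping \cite{hk}.

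Section \ref{sec:formula} contains the construction of $u^h$ and the error estimate. In Section \ref{sec:equation} we identify the limit as the solution of \eqref{HJf}. In Section \ref{sec:examples} we compute $\kappa_\beta$, give the extremal examples and study when \eqref{sub} is exact.

\section{The random clock and the nested Hopf-Lax formula}\label{sec:formula}
Let $D$ be the coordinate process on the space $\Omega$ of strictly increasing, right-continuous, unbounded paths starting from $0$, and let $(\cF_s)$ be its natural filtration. Under $\PP$ it is the L\'evy process with $\E e^{-\lambda D_s}=e^{-s\lambda^\beta}$. Set $E_t=\inf\{s>0:D_s>t\}$. Then $E_t=0$ for $t\le0$, and $\{E_t\le s\}=\{D_s\ge t\}$, so $E_t$ is a stopping time. We write
\[
\nu(z)=\frac{\beta z^{-1-\beta}}{\Gamma(1-\beta)},\qquad
\bar\nu(t)=\int_t^\infty\nu(z)dz=\frac{t^{-\beta}}{\Gamma(1-\beta)},\qquad
m(t)=\frac{(t^+)^\beta}{\Gamma(1+\beta)}.
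\]
The following facts are classical, see \cite{be,ms,sa}.

\begin{proposition}\label{facts}
\begin{itemize}
\item[(i)] For $t>0$, $E_t$ has the law of $t^\beta E_1$, and $\E[E_1^z]=\Gamma(1+z)/\Gamma(1+\beta z)$ if $\operatorname{Re}z>0$. In particular $\E[E_t]=m(t)$. The density of $E_t$ at $r$ is positive and continuous in $(r,t)\in(0,\infty)^2$, and its Laplace transform in $t$ is $\lambda^{\beta-1}e^{-r\lambda^\beta}$.
\item[(ii)] The density $p_h$ of $D_h$ satisfies $p_h\le C(\beta)h\nu$, and $p_h/h\to\nu$ pointwise as $h\to0$.
\item[(iii)] $D$ is the sum of its jumps, and for predictable $F\ge0$
\[
\E\sum_{s:\,\Delta D_s>0}F(s,\Delta D_s)=\E\int_0^\infty\!\!\int_0^\infty F(s,z)\nu(z)\,dz\,ds.
\]
\end{itemize}
\end{proposition}

We record two consequences. If $f:[0,\infty)\to\R$ is Lipschitz continuous, then
\begin{equation}\label{linear}
\fd\,\E[f(E_t)]=\E[f'(E_t)],\qquad t>0,
\end{equation}
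since by (i) both sides are continuous in $t$, with Laplace transform $\lambda^{\beta-1}\int_0^\infty f'(r)e^{-r\lambda^\beta}dr$. If $R\ge0$ is a continuous adapted process, $t>0$ and $0<h\le\infty$, then
\begin{equation}\label{kill}
\E\big[R_{E_t}\one_{\{E_t\le h\}}\big]\ge\bar\nu(t)\,\E\int_0^{h\wedge E_t}R_s\,ds.
\end{equation}
This follows from (iii) with $F(s,z)=R_s\one_{\{s\le h,\ D_{s-}<t,\ z\ge t\}}$, because only $s=E_t$ can contribute to the sum. Denoting by $E'$ an independent copy of $E$, we define
\begin{equation}\label{gini}
\kappa_\beta=\E[(E_1'-E_1)^+].
\end{equation}
The equality with \eqref{kappa} is proved in Proposition \ref{constant}.

Unless otherwise stated, our assumptions are:
\begin{align}
&H:\R^d\to\R\text{ is convex};\label{hypH}\\
&g\text{ is bounded and Lipschitz, and }Dg\in K\text{ a.e., with $K$ compact and convex}.\label{hypg}
\end{align}
The function $L(q)=\sup_p\{p\cdot q-H(p)\}$ is convex, lower semicontinuous and superlinear, and may take the value $+\infty$. Set
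\[
\oH=\max_KH,\qquad\uH=\min_KH,\qquad\sigma(q)=\max_{p\in K}p\cdot q,\qquad A=\bigcup_{p\in K}\partial H(p).
\]
The set $A$ is compact. On it $L(q)=\max_{p\in K}\{p\cdot q-H(p)\}$, so $L|_A$ is continuous. Moreover
\begin{equation}\label{HA}
H(p)=\max_{q\in A}\{p\cdot q-L(q)\},\qquad p\in K.
\end{equation}
Let $\Lip$ be the set of bounded functions with $f(x)-f(y)\le\sigma(x-y)$ for all $x,y$. It contains $g$. If a $C^1$ function touches $f\in\Lip$ from above or below, its gradient at the contact point lies in $K$. The Hopf-Lax semigroup is
\[
S_0f=f,\qquad S_rf(x)=\min_{q\in\R^d}\{rL(q)+f(x-rq)\}.
\]
It preserves $\Lip$ and is nonexpansive in the sup norm, and $u(\cdot,r)=S_rg$.

\begin{lemma}\label{convex}
If $f\in\Lip$ and $r>0$, every minimizer $q$ in $S_rf(x)$ belongs to $A$. Furthermore $L-\sigma\ge-\oH$, and there is $q_0\in A$ with $L(q_0)+\sigma(-q_0)=-\uH$.
\end{lemma}
\begin{proof}
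A minimizer satisfies $L(q)\le L(w)+\sigma(q-w)$ for all $w$. Hence $0\in\partial L(q)-\partial\sigma(0)=\partial L(q)-K$, which means $q\in A$. The second claim follows from $L(q)\ge p\cdot q-\oH$ for $p\in K$. Finally, let $p_0$ minimize $H$ on $K$. There is $q_0\in\partial H(p_0)$ with $q_0\cdot(p-p_0)\ge0$ for all $p\in K$. Then $\sigma(-q_0)=-p_0\cdot q_0$ and $L(q_0)=p_0\cdot q_0-\uH$.
\end{proof}

Given $x\in\R^d$ and a bounded measurable $a:[0,\infty)\to\R^d$, the trajectory and its cost with horizon $r$ are
\[
X_r=x-\int_0^ra_s\,ds,\qquad C^a(r)=\int_0^rL(a_s)\,ds+g(X_r).
\]
Jensen's inequality gives $C^a(r)\ge u(x,r)$. If $a$ takes values in $A$, then $C^a$ is Lipschitz with constant $C_0=\max_A|L|+\max_K|p|\max_A|q|$, and by Lemma \ref{convex}
\begin{equation}\label{slopes}
(C^a)'\ge-\oH\ \text{ a.e.},\qquad (C^a)'\le-\uH\ \text{ a.e.\ on any interval where }a=q_0.
\end{equation}
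The same lemma gives $|S_rf-f|\le C_0r$ for $f\in\Lip$.

We distinguish $A$-valued control processes by the information they use. Let $\cA_0$ consist of the progressively measurable ones, and $\cA_\infty$ of all the measurable ones. For $0<h<\infty$, let $\cA_h$ consist of those whose restriction to $[kh,(k+1)h)\times\Omega$ is $\mathcal B\otimes\cF_{(k+1)h}$-measurable for every integer $k\ge0$. Then
\begin{equation}\label{incl}
\cA_0\subset\cA_{h/n}\subset\cA_h\subset\cA_\infty,\qquad n=1,2,\dots
\end{equation}
Define
\begin{equation}\label{value}
J(x,t,a)=\E[C^a(E_t)],\qquad U(x,t)=\inf_{a\in\cA_0}J(x,t,a),
\end{equation}
and set $u^\infty=u_\beta$.

\begin{proposition}\label{dp}
For $0<h<\infty$, equation \eqref{HLh} has a unique solution among the Borel functions $f$ on $\R^d\times\R$ that are bounded on each set $\{t\le T\}$, equal $g$ for $t\le0$, and satisfy $f(\cdot,t)\in\Lip$ for all $t$. For $0<h\le\infty$,
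\begin{equation}\label{valueh}
u^h(x,t)=\min_{a\in\cA_h}J(x,t,a).
\end{equation}
\end{proposition}
\begin{proof}
For such an $f$, the function $rL(q)+f(y-rq,\tau)$ is continuous in $q\in A$ and Borel in $(r,y,\tau)$. By the measurable maximum theorem \cite[Theorem 18.19]{ab}, its minimum over $A$ is Borel and is attained by a Borel selection. Thus
\[
\mathcal Tf(\cdot,t)=\E\big[S_{h\wedge E_t}f(\cdot,t-D_h)\big]
\]
preserves the class. On $\{D_h\ge t\}$ the integrand does not depend on $f$. Hence $\mathcal T$ is a contraction for the sup norm on $\{t\le T\}$, with constant $\PP(D_h<T)<1$. This proves the first claim.

For $h=\infty$, \eqref{valueh} follows from $C^a(E_t)\ge u(x,E_t)$, with equality for the constant control given by a measurable minimizer in $S_{E_t}g(x)$. Let $h<\infty$ and $a\in\cA_h$, and consider the $\cF_{kh}$-measurable variables
\[
Z_k=\int_0^{kh\wedge E_t}L(a_s)\,ds+u^h(X_{kh\wedge E_t},t-D_{kh}).
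\]
On $\{E_t\le kh\}$ we have $Z_{k+1}=Z_k=C^a(E_t)$. On $\{E_t>kh\}$, set $r=h\wedge(E_t-kh)$. By Jensen's inequality,
\begin{equation}\label{step}
Z_{k+1}\ge\int_0^{kh}L(a_s)\,ds+S_r\big[u^h(\cdot,t-D_{(k+1)h})\big](X_{kh}).
\end{equation}
Given $\cF_{kh}$, the pair $(r,D_{(k+1)h}-D_{kh})$ has the law of $(h\wedge E_\tau,D_h)$ with $\tau=t-D_{kh}$. So \eqref{HLh} yields $\E[Z_{k+1}|\cF_{kh}]\ge Z_k$. As $|Z_k|\le C(1+E_t)$, letting $k\to\infty$ gives $u^h(x,t)=Z_0\le J(x,t,a)$.

Equality holds throughout if, recursively on each $[kh,(k+1)h)$, we let $a$ be a measurable minimizer in \eqref{step} when $E_t>kh$, and $q_0$ otherwise. This control belongs to $\cA_h$.
\end{proof}

We come to the main estimate. The idea is to run a control of $\cA_h$ on a delayed copy of the clock, so that it no longer uses the future.

\begin{theorem}\label{estimate}
Assume \eqref{hypH}--\eqref{hypg}. For $0<h\le\infty$ and $n=1,2,\dots$ we have $u_\beta\le u^h\le u^{h/n}\le U$, and
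\[
U(x,t)-u^h(x,t)\le\min\{h,\kappa_\beta t^\beta\}\,\osc H,\qquad (x,t)\in Q.
\]
In particular $u^h\to U$ uniformly on $\overline Q$ as $h\to0$.
\end{theorem}
\begin{proof}
The ordering follows from \eqref{incl} and \eqref{valueh}. For $\omega',\omega\in\Omega$ define
\[
\tilde\omega(s)=\begin{cases}\omega'(s)&s\le h,\\ \omega'(h)+\omega(s-h)&s>h,\end{cases}
\]
so that $\tilde\omega=\omega'$ if $h=\infty$. Under $\PP\otimes\PP$ the path $\tilde\omega$ has law $\PP$. Write $T=E_t(\omega)$ and $\tilde T=E_t(\tilde\omega)$. Given $a\in\cA_h$, set
\[
b_s=a_s(\tilde\omega)\ \text{ for }s<\tilde T,\qquad b_s=q_0\ \text{ for }s\ge\tilde T.
\]
Fix $\omega'$. If $h=\infty$, then $b$ does not depend on $\omega$. If $h<\infty$, then $\tilde\omega|_{[0,s+h]}$ is a measurable function of $\omega|_{[0,s]}$. Hence $\tilde T$ is a stopping time in $\omega$, and $a_s(\tilde\omega)$ is $\mathcal B\otimes\cF_{kh}$-measurable on $[kh,(k+1)h)\times\Omega$. In both cases $b\in\cA_0$ for each $\omega'$.

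By \eqref{slopes},
\[
C^b(T)\le C^b(\tilde T)+\oH\,(\tilde T-T)^+-\uH\,(T-\tilde T)^+.
\]
We integrate in $\omega$ and then in $\omega'$. The left side gives at least $U(x,t)$, and the mean of $C^b(\tilde T)$ is $J(x,t,a)$. Since $T$ and $\tilde T$ have the same mean, so do $(\tilde T-T)^+$ and $(T-\tilde T)^+$. Minimizing over $a$, we obtain
\[
U(x,t)\le u^h(x,t)+(\oH-\uH)\,\E[(\tilde T-T)^+].
\]
For $h<\infty$ we have $\tilde\omega(h+T)\ge\omega(T)\ge t$, so $\tilde T-T\le h$. For $h=\infty$ the two times are independent and the last mean is $\kappa_\beta t^\beta$. This second bound passes to every $h$ because $u^\infty\le u^h$.
\end{proof}

\begin{remark}\label{indepK}
By the uniqueness in Proposition \ref{dp}, enlarging $K$ does not change $u^h$. Hence neither $u^h$ nor $U$ depends on the choice of $K$.
\end{remark}

\begin{proposition}\label{reg}
If $w=U$ or $w=u^h$, then $w(\cdot,t)\in\Lip$ and
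\[
|w(x,t)-w(x,s)|\le C_0|m(t)-m(s)|,\qquad x\in\R^d,\ t,s\in\R.
\]
\end{proposition}
\begin{proof}
For every control, $J(x,t,a)-J(y,t,a)\le\sigma(x-y)$ and $|J(x,t,a)-J(x,s,a)|\le C_0\E|E_t-E_s|=C_0|m(t)-m(s)|$. The sets of controls do not depend on $(x,t)$, so both inequalities pass to the infimum. Taking $s=0$ shows that $w(\cdot,t)$ is bounded.
\end{proof}

\section{The Hamilton-Jacobi equation with Caputo derivative}\label{sec:equation}
For a function on $\R^d\times\R$ set
\[
\cM v(x,t)=\int_0^\infty\big(v(x,t)-v(x,t-z)\big)\nu(z)\,dz.
\]
Functions given only on $\overline Q$ are extended by $v(x,t)=v(x,0)$ for $t<0$. For these, Fubini's theorem gives $\cM v(x,t)=\fd v(x,t)$ whenever $v(x,\cdot)$ is absolutely continuous on $[0,t]$ and Lipschitz near $t$. By Proposition \ref{reg}, this applies to $U$ and $u_\beta$ at every point of $Q$. The two notions below follow \cite[Definition 3.1]{cdi} and \cite[Lemma 2.9]{gn}.

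\begin{definition}
Let $v\in C(\overline Q)$ with $v(\cdot,0)\le g$.
\begin{itemize}
\item[(i)] $v$ is an a.e.\ subsolution of \eqref{HJf} if $Dv\in L^\infty(Q)$, $v(x,\cdot)$ is absolutely continuous on $[0,T]$ for all $x$ and $T$, and $\fd v+H(Dv)\le0$ a.e.\ in $Q$.
\item[(ii)] $v$ is a viscosity subsolution of \eqref{HJf} if it is bounded on each $\R^d\times[0,T]$ and, for every $\varphi\in C^1(Q)$, $\cM v+H(D\varphi)\le0$ at the local maximum points of $v-\varphi$.
\end{itemize}
An a.e.\ solution satisfies (i) and the initial condition with equalities. Viscosity supersolutions are defined symmetrically to (ii), and a viscosity solution is both a sub- and a supersolution.
\end{definition}

In (ii) the integral $\cM v$ is well defined in $(-\infty,+\infty]$, since $v(x,t)-v(x,t-z)\ge-Cz$ for small $z$ at a maximum point.

\begin{theorem}\label{solution}
Assume \eqref{hypH}--\eqref{hypg}. Then $U=\lim_{h\to0}u^h$ is the unique viscosity solution of \eqref{HJf} and its maximal a.e.\ subsolution. It satisfies the equation at every $(x,t)\in Q$ where $U(\cdot,t)$ is differentiable, and so it is an a.e.\ solution.
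\end{theorem}
\begin{proof}
The first part follows the method of Barles and Souganidis \cite{bs}. Fix $t>0$, let $h\le t$, and write $f_z=u^h(\cdot,t-z)$ and $G_rf=S_rf-f$. By Proposition \ref{reg}, $\|f_z-f_0\|_\infty\le C(z\wedge1)$ with $C$ independent of $h$. Equation \eqref{HLh} reads
\[
\E[f_0-f_{D_h}]=\E[G_{h\wedge E_t}f_{D_h}].
\]
The norm $\|G_{h\wedge E_t}f_{D_h}-G_hf_0\|_\infty$ is always at most $2C_0h$. If $D_h<h$, then $h\wedge E_t=h$ and it is also at most $2\|f_{D_h}-f_0\|_\infty\le2CD_h$. Its mean is therefore $o(h)$, because
\[
h^{-1}\E[h\wedge D_h]=\E[1\wedge h^{1/\beta-1}D_1]\to0.
\]
By Proposition \ref{facts}(ii), Theorem \ref{estimate} and dominated convergence, whenever $x_h\to x$ we get
\begin{equation}\label{consist}
\frac{G_hf_0(x_h)}h=\int_0^\infty(f_0-f_z)(x_h)\frac{p_h(z)}h\,dz+o(1)\longrightarrow\cM U(x,t).
\end{equation}

Let $\varphi\in C^1(\R^d)$ and let $U(\cdot,t)-\varphi$ have a local maximum at $x$, which we may assume strict. Then $D\varphi(x)\in K$, and $f_0-\varphi$ attains its maximum over a fixed ball around $x$ at points $x_h\to x$. Lemma \ref{convex} and \eqref{HA} give
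\[
G_hf_0(x_h)\le\min_{q\in A}\{hL(q)+\varphi(x_h-hq)-\varphi(x_h)\}=-hH(D\varphi(x))+o(h).
\]
By \eqref{consist}, $\cM U(x,t)+H(D\varphi(x))\le0$. At a local minimum the inequalities are reversed. Thus $U$ is a viscosity solution, and uniqueness follows from Lemma \ref{comparison} below. At a point of differentiability, $U(\cdot,t)$ is touched from both sides by $C^1$ functions, so the equation holds there.

It remains to prove maximality. Let $v$ be an a.e.\ subsolution. We regularize it as in \cite[Lemma 3.3]{cdi}, but using only later times. Let $\eta_\delta$ and $\rho_\delta$ be mollifiers supported in $\{|y|<\delta\}$ and $(0,\delta)$, and define on $\R^d\times\R$
\[
\hat v(x,t)=\int v(x,t+s)\rho_\delta(s)\,ds,\qquad v_\delta(\cdot,t)=\eta_\delta*\hat v(\cdot,t).
\]
By Fubini's theorem, for a.e.\ $x$ and all $t>0$,
\begin{align*}
\cM\hat v(x,t)&=\int_0^\infty\bar\nu(z)\,\partial_t\hat v(x,t-z)\,dz=\int\fd v(x,t+s)\rho_\delta(s)\,ds\\
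&\le-\int H(Dv(x,t+s))\rho_\delta(s)\,ds.
\end{align*}
Convolving with $\eta_\delta$ and using Jensen's inequality, we find $\cM v_\delta+H(Dv_\delta)\le0$ in $Q$.

Let $a\in\cA_0$, and apply the chain rule to the finite variation process $v_\delta(X_s,t-D_s)$ on $[0,E_t]$. Since $v$ is uniformly Lipschitz in $x$, a jump of size $z$ at time $s$ contributes at most $C_\delta(1+s)(z\wedge1)$ in absolute value. As $\E[E_t^2]<\infty$, Proposition \ref{facts}(iii) applies and gives
\begin{align*}
v_\delta(x,t)&=\E\Big[v_\delta(X_{E_t},t-D_{E_t})+\int_0^{E_t}(a_s\cdot Dv_\delta+\cM v_\delta)(X_s,t-D_s)\,ds\Big]\\
&\le\E\Big[v_\delta(X_{E_t},t-D_{E_t})+\int_0^{E_t}L(a_s)\,ds\Big],
\end{align*}
where we used $t-D_s>0$ for $s<E_t$. Since $t-D_{E_t}\le0$, the first term in the bracket tends to $v(X_{E_t},0)\le g(X_{E_t})$ as $\delta\to0$, and it is dominated by $C(1+E_t)$. Hence $v(x,t)\le J(x,t,a)$, and $v\le U$.
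\end{proof}

The next lemma is the comparison principle of \cite{gn,ty}. We include a proof in the form used here.

\begin{lemma}\label{comparison}
Assume \eqref{hypg} and let $H$ be merely continuous. Let $v$ be a viscosity subsolution and $w$ a viscosity supersolution of \eqref{HJf}, one of them Lipschitz in $x$ uniformly in $t$. Then $v\le w$.
\end{lemma}
\begin{proof}
Suppose $v-w=2\theta>0$ at some point of $\R^d\times(0,T)$. For small $\eta>0$ and all $\e>0$, the function
\[
v(x,t)-w(y,s)-\frac{|x-y|^2+(t-s)^2}{2\e}-\eta\sqrt{1+|x|^2}-\frac\eta{T-t}
\]
has a maximum larger than $\theta$ over $x,y\in\R^d$, $t\in[0,T)$, $s\in[0,T]$. Keep $\eta$ fixed. Along a sequence $\e\to0$, the maximizers $(x,t)$ and $(y,s)$ tend to a common point, which lies in $\R^d\times(0,T)$ because $v\le w$ initially. The quantity
\[
v(x,t)-w(y,s)-v(x,t-z)+w(y,s-z)
\]
is bounded, is nonnegative for $z\le t\wedge s$ by maximality, and is at least $\theta-g(x)+g(y)$ for $z\ge t\vee s$. Integrating it against $\nu$ and using the viscosity inequalities,
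\[
\theta\bar\nu(T)-o(1)\le\cM v(x,t)-\cM w(y,s)\le H(p)-H(p+\xi),
\]
where $p=(x-y)/\e$ and $|\xi|\le\eta$. The Lipschitz assumption bounds $p$ independently of $\e$ and of $\eta\le1$. For small $\eta$ this contradicts the continuity of $H$.
\end{proof}

Without convexity, the estimate for $h=\infty$ survives in absolute value. The second bound below gives a rate for the limit $\beta\to1$, whose qualitative study is in \cite{gn}.

\begin{proposition}\label{nonconvex}
Assume \eqref{hypg} and let $H$ be merely continuous. Let $u$ be the Lipschitz viscosity solution of \eqref{HJ}, and let $V$ be a viscosity solution of \eqref{HJf}. Then
\[
|V(x,t)-\E[u(x,E_t)]|\le\kappa_\beta t^\beta\osc H,\qquad|V(x,t)-u(x,m(t))|\le\kappa_\beta t^\beta\osc H.
\]
\end{proposition}
\begin{proof}
By the classical comparison principle \cite{cl}, $u(\cdot,r)\in\Lip$ and $u(\cdot,r)\ge g-\oH r$. For $r\ge0$ set
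\[
\psi(r,t)=\oH\,\E[(r-E_t)^+]-\uH\,\E[(E_t-r)^+].
\]
Then $\psi(r,0)=\oH r$ and $|\psi(r,t)-\psi(r,s)|\le C|m(t)-m(s)|$. For $t>0$, \eqref{linear} gives
\[
-\cM\psi(r,t)=\partial_r\psi(r,t)=\oH\,\PP(E_t<r)+\uH\,\PP(E_t>r).
\]
Given $\eta>0$, let $w(x,t)=\min_{r\ge0}\{u(x,r)+\psi(r,t)+\eta r\}$. By the bounds above, the minimum is attained, $w$ is continuous and bounded on strips, $w(\cdot,t)\in\Lip$ and $w(\cdot,0)=g$.

Let $w-\varphi$ have a local minimum at $(x,t)\in Q$, and let $r$ be optimal there. Using the same $r$ at earlier times gives $\cM w(x,t)\ge\cM\psi(r,t)=-\partial_r\psi(r,t)$. If $r>0$, the function
\[
(y,\rho)\mapsto u(y,\rho)+\psi(\rho,t)+\eta\rho-\varphi(y,t)
\]
has a local minimum at $(x,r)$, so $H(D\varphi(x,t))\ge\partial_r\psi(r,t)+\eta$ by \eqref{HJ}. If $r=0$, then $H(D\varphi(x,t))\ge\uH=\partial_r\psi(0,t)$, since $D\varphi(x,t)\in K$. Thus $w$ is a supersolution.

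Applying Lemma \ref{comparison} and letting $\eta\to0$, we get $V(x,t)\le u(x,r)+\psi(r,t)$ for all $r\ge0$. Since $\psi$ is convex in $r$,
\[
\psi(m(t),t)\le\E[\psi(E_t,t)]=\kappa_\beta t^\beta\osc H.
\]
Averaging over $r$ with the law of $E_t$, or taking $r=m(t)$, gives the two upper bounds. The lower bounds follow on replacing $V,u,g,K,H(p)$ by $-V,-u,-g,-K,-H(-p)$.
\end{proof}

\section{Integral formula for the constant and examples}\label{sec:examples}
We first evaluate \eqref{gini}.

\begin{proposition}\label{constant}
The constant $\kappa_\beta$ is given by \eqref{kappa}, and $\kappa_\beta=\e\log(1/\e)+O(\e)$ as $\e=1-\beta\to0$.
\end{proposition}
\begin{proof}
The Fourier transform of the Cauchy density gives, for $a,b>0$,
\[
a\wedge b=\frac1{2\pi}\int_\R\frac{a^{1/2+iy}\,b^{1/2-iy}}{1/4+y^2}\,dy.
\]
Using Proposition \ref{facts}(i) and $|\Gamma(\frac32+iy)|^2=\pi(\frac14+y^2)/\cosh\pi y$, we obtain
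\[
\E[E_1\wedge E_1']=\frac12\int_\R\frac{dy}{\cosh(\pi y)\,|\Gamma(1+\frac\beta2+i\beta y)|^2}.
\]
Cauchy's beta integral \cite[(5.12.5)]{nist} states that
\[
\frac1{|\Gamma(1+\frac\beta2+i\beta y)|^2}=\frac2{\pi\Gamma(1+\beta)}\int_0^{\pi/2}(2\cos\theta)^\beta\cosh(2\beta\theta y)\,d\theta.
\]
Since $\int_\R\cosh(2\beta\theta y)/\cosh(\pi y)\,dy=1/\cos\beta\theta$ and $\kappa_\beta=m(1)-\E[E_1\wedge E_1']$, formula \eqref{kappa} follows.

On $[0,\pi/2]$ we have $\cos\theta\le\cos\beta\theta$, and $(2\cos\theta)^{-\e}-1=O(\e)$ in $L^1$. Therefore
\[
\Gamma(1+\beta)\kappa_\beta=\frac2\pi\int_0^{\pi/2}\Big(1-\frac{\cos\theta}{\cos\beta\theta}\Big)d\theta+O(\e).
\]
The integrand equals $1-\cos\e\theta+\sin\e\theta\tan\beta\theta$. This is $\sin(\e\pi/2)\tan\beta\theta+O(\e)$ uniformly, because $(\pi/2-\theta)\tan\beta\theta\le1$. We conclude by $\int_0^{\pi/2}\tan\beta\theta\,d\theta=-\beta^{-1}\log\sin(\e\pi/2)$.
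\end{proof}

\subsection{Conical wells}
Fix $d$, $\beta$ and $t>0$. Let $B(h)$ be the supremum of $(U-u^h)(0,t)/\osc H$ over all $H,g,K$ satisfying \eqref{hypH}--\eqref{hypg} with $\osc H>0$.

\begin{theorem}\label{sharp}
If $d\ge2$, then $B(\infty)=\kappa_\beta t^\beta$. If $d=1$, then $\frac12\kappa_\beta t^\beta\le B(\infty)\le\kappa_\beta t^\beta$. In every dimension, $B(h)/h\to1$ as $h\to0$. The suprema do not change if $H$ is required to be smooth and uniformly convex.
\end{theorem}
\begin{proof}
The upper bounds are in Theorem \ref{estimate}. Take distinct unit vectors $e_1,\dots,e_n$ and positive numbers $\rho_1,\dots,\rho_n,N$. Set $c(\rho)=\E[\rho\wedge E_t]$, $K=\{|p|\le N+1\}$ and
\[
H(p)=(|p|-N)^+,\qquad g(y)=0\wedge\min_i\big\{c(\rho_i)+(N+1)(|y-\rho_ie_i|-\rho_i)\big\}.
\]
Then $\osc H=1$, $A$ is the closed unit ball, $L(q)=N|q|$ on $A$, and $g(0)=0$. For large $N$, a trajectory from $x=0$ must choose its well almost at once, and $c(\rho_i)$ makes each choice a fair bet. Precisely, we claim that for every $\delta>0$
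\begin{equation}\label{fair}
U(0,t)\ge-\delta\quad\text{if $N$ is large enough}.
\end{equation}

Let $a\in\cA_0$. The processes $\Lambda_r=\int_0^r|a_s|ds$ and $\ell^i_r=\Lambda_r-e_i\cdot X_r$ are nonnegative and nondecreasing. From $|y-\rho_ie_i|-\rho_i\ge-\min\{e_i\cdot y,\rho_i\}$ we get
\begin{equation}\label{wells}
C^a(r)\ge\min\Big\{N\Lambda_r,\ \min_i\big[c(\rho_i)+N\ell_r^i-\Lambda_r\wedge\rho_i\big]\Big\}.
\end{equation}
Choose $\eta\in(0,1]$ with $|e_i+e_j|\le2-2\eta$ for $i\ne j$, so that $\ell^i+\ell^j\ge2\eta\Lambda$. Put $\rho^*=\max_i\rho_i$, take $N\ge2\rho^*/(\eta\delta)$, and let $\tau$ be the first time at which $\Lambda=\delta$. On $\{\tau>E_t\}$, \eqref{wells} gives $C^a(E_t)\ge-\delta$.

On $\{\tau\le E_t\}\in\cF_\tau$, let $I$ be the first index minimizing $\ell^i_\tau$. For $j\ne I$ we have $\ell^j_{E_t}\ge\ell^j_\tau\ge\eta\delta$. So at $r=E_t$ all the terms in \eqref{wells}, except the one with index $I$, are at least $\rho^*\ge c(\rho_I)$. Let $T$ be the first passage time above $t$ of $D_{\tau+\cdot}-D_\tau$. Then $\Lambda_{E_t}\le\delta+E_t-\tau\le\delta+T$, and hence
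\[
C^a(E_t)\ge c(\rho_I)-T\wedge\rho_I-\delta.
\]
By the strong Markov property, $T$ has the law of $E_t$ conditionally on $\cF_\tau$, while $I$ is $\cF_\tau$-measurable. The right side thus has conditional mean $-\delta$, and \eqref{fair} follows.

On the other hand, the control $0$ has zero cost, and $a^i=-e_i\one_{[0,\rho_i)}$ satisfies $C^{a^i}(r)\le c(\rho_i)-r\wedge\rho_i$ for every $N$. Since $\delta$ is arbitrary,
\[
B(\infty)\ge\E\big[\max_i\{E_t\wedge\rho_i-c(\rho_i)\}\big].
\]
If $d\ge2$, any $n$ is allowed. Letting the $\rho_i$ exhaust the positive rationals, monotone convergence gives
\[
B(\infty)\ge\E[E_t-c(E_t)]=\E[E_t-E_t\wedge E_t']=\kappa_\beta t^\beta.
\]

In any dimension we may take $n=1$. For $G\in\cF_h$ the control $a^1\one_G$ is in $\cA_h$, and letting $\rho_1\to\infty$ we get
\[
B(h)\ge\E[(E_t-m(t))\one_G].
\]
For $h=\infty$, choose $G=\{E_t>m(t)\}$ and use $\kappa_\beta t^\beta\le2\,\E[(E_t-m(t))^+]$. For small $h$, choose $G=\{D_h\le h^\gamma\}$ with $1<\gamma<1/\beta$. Then $\PP(G)\to1$ by scaling, and on $G$
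\[
\E[E_t|\cF_h]=h+m(t-D_h)\ge h+m(t)-Ch^\gamma.
\]
Thus $B(h)\ge h-o(h)$.

Finally, suppose that two convex Hamiltonians differ by at most $\e$ on $K$. By the classical comparison principle, their operators $S_r$ differ by at most $\e r$ on $\Lip$. Since $\E[h\wedge E_t+m(t-D_h)]=m(t)$, the corresponding iterates $\mathcal T^kg$ differ by at most $\e m(t)$. The same bound then holds for $u^h$ and $U$, and it is immediate for $u_\beta$. It remains to note that smooth uniformly convex functions approximate $H$ uniformly on $K$.
\end{proof}

\subsection{Cases of equality}
We now determine where \eqref{sub} is exact. We also show that, for strictly convex $H$, the limit $h\to0$ is needed for every nonconstant datum.

\begin{theorem}\label{rigid}
Assume \eqref{hypH}--\eqref{hypg}.
\begin{itemize}
\item[(i)] At $(x,t)\in Q$ we have $u_\beta(x,t)=U(x,t)$ if and only if there is a bounded deterministic control $\alpha$ such that $C^\alpha(r)=u(x,r)$ for all $r\ge0$. This condition depends on neither $t$ nor $\beta$.
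\item[(ii)] $u_\beta$ is an a.e.\ subsolution of \eqref{HJf}.
\item[(iii)] If $H$ is strictly convex and $g$ is not constant, then $u_\beta$ is not an a.e.\ solution, and $u^h(\cdot,t)\not\equiv U(\cdot,t)$ for all $t>0$ and $0<h\le\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $u^h(x,t)=U(x,t)$ for some $h\in(0,\infty]$. We claim that there is a bounded deterministic $\alpha$ with
\begin{equation}\label{ray}
C^\alpha(r)=u(x,r),\qquad0\le r<h.
\end{equation}
For $a\in\cA_0$ put $R^a_r=C^a(r)-u(x,r)\ge0$. On $\{E_t\le h\}\in\cF_h$, replace $a$ by the constant control given by a measurable minimizer in $S_{E_t}g(x)$. The new control is in $\cA_h$. So, by \eqref{kill}, for every $T<h$,
\[
J(x,t,a)-u^h(x,t)\ge\E\big[R^a_{E_t}\one_{\{E_t\le h\}}\big]\ge\bar\nu(t)\,\PP(E_t>T)\inf_\alpha\int_0^TR^\alpha_r\,dr,
\]
the infimum being over deterministic $A$-valued controls. Minimizing over $a$ shows that this infimum is zero. Choose $T_n\uparrow h$ and $\alpha_n$ with $\int_0^{T_n}R^{\alpha_n}_rdr\to0$, and pass to a subsequence converging weakly$^*$ in $L^\infty$ to some $\alpha$. Since $L$ is convex and lower semicontinuous, $0\le R^\alpha_r\le\liminf_nR^{\alpha_n}_r$. By Fatou's lemma, $R^\alpha=0$ a.e.\ in $(0,h)$. The values of $\alpha$ lie in the convex hull of $A$, where $L$ is bounded, so $R^\alpha$ is continuous. This proves \eqref{ray}.

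Next, suppose $C^\alpha(r)=u(x,r)$ with $r>0$, and let $\bar q$ be the average of $\alpha$ on $(0,r)$. Then $\bar q$ is a minimizer in $S_rg(x)$ and $\int_0^rL(\alpha_s)ds=rL(\bar q)$. Equality in Jensen's inequality gives
\begin{equation}\label{face}
p\in\partial L(\bar q)\quad\Longrightarrow\quad p\in\partial L(\alpha_s)\ \text{ for a.e.\ }s\in(0,r).
\end{equation}

(i) Necessity is \eqref{ray} with $h=\infty$. Conversely, $\partial L(\bar q)$ meets $K$ by Lemma \ref{convex}, so $\alpha_s\in A$ a.e.\ by \eqref{face}. Hence $U(x,t)\le\E[C^\alpha(E_t)]=u_\beta(x,t)$.

(ii) For a.e.\ $x$, the Lipschitz function $u$ is differentiable and satisfies \eqref{HJ} at $(x,r)$ for a.e.\ $r$. For such $x$ and all $t>0$, dominated convergence gives $Du_\beta(x,t)=\E[Du(x,E_t)]$. By \eqref{linear} and Jensen's inequality,
\begin{equation}\label{defect}
\fd u_\beta+H(Du_\beta)=H\big(\E[Du(x,E_t)]\big)-\E\big[H(Du(x,E_t))\big]\le0.
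\end{equation}

(iii) By strict convexity of $H$, the function $L$ is $C^1$ in the interior of its domain, and $\partial L$ is empty elsewhere \cite[Theorems 25.5, 26.1 and 26.3]{ro}. In particular $A$ is a compact subset of this interior. We show that if either assertion fails, then
\begin{equation}\label{frozen}
\text{for a.e.\ $x$, the map $r\mapsto Du(x,r)$ is a.e.\ constant on $(0,h)$}.
\end{equation}
If $u_\beta$ is an a.e.\ solution, this holds with $h=\infty$, by the equality case in \eqref{defect}. If $u^h(\cdot,t)\equiv U(\cdot,t)$, then every $x$ has a control as in \eqref{ray}. For $0<r<h$ we have
\[
u(x+z,r)-u(x,r)\le r\big(L(\bar q+z/r)-L(\bar q)\big),
\]
so $Du(x,r)\in\partial L(\bar q)$ whenever this gradient exists. By \eqref{face} it equals $DL(\alpha_s)$ for a.e.\ $s\in(0,r)$, and \eqref{frozen} follows.

By \eqref{frozen}, Fubini's theorem and continuity, $u(\cdot,r)-u(\cdot,r')$ is a constant for all $r,r'\in[0,h)$. Fix $r\in(0,h)$. Then $S_rg-g$ is constant, and so is $S_Tg-g$ for $T=nr$, by the semigroup property. With $q\in A$ a minimizer in $S_Tg(x)$, we deduce
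\[
g(x+z)+g(x-z)-2g(x)\le T\big(L(q+z/T)+L(q-z/T)-2L(q)\big).
\]
The right side tends to $0$ as $n\to\infty$, because $DL$ is uniformly continuous near $A$. So $g$ is concave and bounded, hence constant, which is a contradiction.
\end{proof}

\subsection{A well behind a barrier}
The last example shows that a single expected minimum cannot represent $U$, whatever the cost. It uses the lattice inequality satisfied by expected minima, familiar from Choquet's theory of capacities.

\begin{proposition}\label{nogo}
Let $H$ be convex and superlinear, and fix $(x,t)\in Q$. There is no random function $c:\R^d\to(-\infty,+\infty]$, on any probability space, such that
\[
U(x,t)=\E\Big[\inf_{y\in\R^d}\{c(y)+g(y)\}\Big]
\]
for all bounded Lipschitz data $g$.
\end{proposition}
\begin{proof}
We may take $x=0$. Write $F(g)=U(0,t)$, so that $F(0)=-H(0)m(t)$. The map $\Phi(g)=\inf(c+g)$ satisfies $\Phi(g\wedge0)=\Phi(g)\wedge\Phi(0)$ and $\Phi(g\vee0)\ge\Phi(g)\vee\Phi(0)$. The representation would therefore imply
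\begin{equation}\label{lattice}
F(g)+F(0)\le F(g\wedge0)+F(g\vee0).
\end{equation}
Given $\lambda>0$, take a smooth $\phi$ equal to $0$ for $|y|\le1$ and to $-\lambda$ for $|y|\ge2$. Set
\[
\chi=\frac{(H(D\phi)-H(0))^+}{\bar\nu(t)},\qquad g=\phi+\chi.
\]
Then $g$ is bounded and Lipschitz, $g(0)=0$, and $g=-\lambda$ for $|y|\ge2$. For $a\in\cA_0$, inequality \eqref{kill} with $R_s=\chi(X_s)$ and $h=\infty$ gives
\[
J(0,t,a)\ge\E\int_0^{E_t}\big(L(a_s)-a_s\cdot D\phi(X_s)+\bar\nu(t)\chi(X_s)\big)ds\ge-H(0)m(t).
\]
Thus $F(g)\ge-H(0)m(t)$. As $H$ is superlinear, $L$ is finite and any constant control becomes admissible after enlarging $K$ (see Remark \ref{indepK}). Using the control $0$ and a unit vector $e$, we find
\[
F(g\vee0)\le L(0)m(t),\qquad F(g\wedge0)\le L(e)m(t)-\lambda\,\PP(E_t>2).
\]
For large $\lambda$ these bounds contradict \eqref{lattice}.
\end{proof}

\end{document}
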